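\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\title{The exact distribution of lost sales for the $(r,1)$ system with Poisson demand and constant lead time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the continuous review lost sales system with unit Poisson demand, constant lead time and one-for-one ordering at any base stock level $m=r+1$. This is Erlang's loss system $M/D/m/m$. For every horizon and every initial pipeline, the joint law of sales, lost sales and remaining lead times is given by explicit $m\times m$ determinants. We also find the long run cumulant generating function of sales and lost sales for all real arguments. It yields a large deviation principle and a closed formula for the asymptotic variance, which involves the Erlang system of twice the size. If $m\to\infty$ and the mean lead time demand $x$ satisfies $(x-m)/\sqrt m\to\infty$, the variance of sales per unit of expected demand is asymptotic to $\frac{\sqrt\pi}{2}m^{3/2}(x-m)^{-3}$. In that regime the rescaled generating function converges, near the origin, to the Derrida--Lebowitz function of the Kardar--Parisi--Zhang class. For order quantities $q>1$ we obtain two-sided bounds on the distribution of lost sales, but not an exact formula.
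\end{abstract}

\tableofcontents

\section{Introduction}

A service level target is usually checked over a month or a quarter. Whether it is met depends on the distribution of the number of sales lost in that period, and on the orders outstanding when the period begins (Thomas, 2005). A long run average does not settle the matter.

For lost sales systems with constant lead time, even averages are hard to obtain (Hadley and Whitin, 1963; Bijvank and Vis, 2011). The state must record the remaining lead time of every order. Johnston (2013) identifies the resulting integro-differential equations as the obstacle, and turns to bounds on the long run fraction of sales lost under an $(r,q)$ policy. Hu (2026) proves cost guarantees for these policies. Both papers use the case $q=1$ as their reference system, because its equilibrium is given by Erlang's loss formula (Erlang, 1917; Tak\'acs, 1969).

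Erlang's formula depends on the lead time distribution only through its mean. The behavior of the system over time does not have this property (Davis et al., 1995). With exponential lead times the system is a birth--death process, and both its transient law and its asymptotic variance are known; see Knessl and van Leeuwaarden (2015) and Daley et al.\ (2015). For other lead times, Srikant and Whitt (1996) give approximations to the variance. For constant lead time, Burke (1971) found the equilibrium distribution of the overflow, that is, of the losses during one lead time. To our knowledge, neither the time-dependent solution nor the asymptotic variance has been found for constant lead time and general $m$.

We obtain both, along with the large deviations. The starting point is Johnston's device of deleting the time spent out of stock. From one sale to the next, the delivery epochs then move like particles on a circle which take turns to jump and which push the particles ahead of them. This motion can be solved by determinants.

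The methods come from the theory of exclusion processes. Determinantal transition laws on the line are due to Sch\"utz (1997) and, for pushing dynamics in discrete time, to Johansson (2010) and Dieker and Warren (2008). Formulas on a lattice ring were given by Priezzhev (2003), Baik and Liu (2018), Liao (2022), and Li and Saenz (2023). Derrida and Lebowitz (1998) used the Bethe ansatz to find the generating function of the current on a ring as a pair of parametric series, and our Theorems \ref{T:gf} and \ref{T:large}(b) follow their pattern. What is new is that Erlang's system is solvable in this way, and the formulas that result. We prove them directly.

Section \ref{S:rel} sets up the particle description. Section \ref{S:finite} gives the law of the system at a finite epoch, and Section \ref{S:gf} the long run generating function. Section \ref{S:var} treats the variance and large systems. Section \ref{S:rq} gives bounds for $q>1$, and Section \ref{S:num} some numerical values.

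\subsection{Notation}

Time is measured so that the demand rate is $1$. The lead time then equals the mean lead time demand $x>0$. Outside Section \ref{S:rq} we have $q=1$, so the inventory position is always $m=r+1\ge1$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $[z^n]$ for the coefficient of $z^n$.

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabularx}{\textwidth}{|rX|}
\hline
$N(t)$, $M(t)$ & Numbers of sales and of lost sales in $[0,t]$.\\
$\K$ & The set $\{b\in\mathbb R^m: 0\le b_1\le\dots\le b_m\le x\}$.\\
$\W$ & The set $\{b\in\mathbb R^m: b_1\le\dots\le b_m\le b_1+x\}$.\\
$\rho(t)\in\K$ & The pipeline: the ordered remaining lead times of the $m$ units, with $0$ for a unit on hand.\\
$R_n$, $S_n$ & Epochs at which the $n$th unit becomes available and is sold.\\
$Z_m(x)$ & $\sum_{j=0}^m x^j/j!$.\\
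$\gamma$ & $x^m/(m!\,Z_m(x))$, the long run fraction of sales lost.\\
$L$ & $m-(1-\gamma)x$, the long run average inventory on hand.\\
\hline
\end{tabularx}
\end{table}

\section{Relationship between sales, lost sales and the pipeline}\label{S:rel}

Let $\rho(0)=b\in\K$, and sell units in the order in which they become available. With $S_0=0$,
\begin{equation}\label{E:rec}
R_i=b_i\quad(1\le i\le m),\qquad S_n=\max(S_{n-1},R_n)+E_n,\qquad R_{n+m}=S_n+x\quad(n\ge1).
\end{equation}
By the strong Markov property of the demand process, the $E_n$ are independent exponential variables of mean $1$. Since $S_{n+m}\ge S_n+x$ for $n\ge1$,
\begin{equation}\label{E:bound}
N(t)\le m(1+t/x).
\end{equation}

For $b\in\W$ and $s\ge0$ define two further elements of $\W$ by
\[
b^s=\big(\max(b_i,b_1+s)\big)_{i=1}^m,\qquad b^+=(b_2,\dots,b_m,b_1+x).
\]
Put $X_n=(\max(R_{n+j},S_n))_{j=1}^m$. Then $X_0=b$, and \eqref{E:rec} gives $X_{n+1}=(X_n^{E_{n+1}})^+$. So $X_n$ is a Markov chain on $\W$ with transition operator
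\[
(Tf)(b)=\int_0^\infty e^{-s}f\big((b^s)^+\big)\,ds .
\]
Subtracting the first coordinate from $X_n$ gives the state, after $n$ sales, of the lead time reducing system of Johnston (2013).

This chain does not record lost sales. They can be recovered by varying the demand rate.

\begin{lemma}\label{L:rate}
Let $\E_\lambda$ refer to demand rate $\lambda>0$. For any bounded function $Y$ of the demand in $[0,t]$,
\[
\E\big[\lambda^{M(t)}Y\big]=e^{(\lambda-1)t}\,\E_\lambda\big[\lambda^{-N(t)}Y\big].
\]
\end{lemma}

\begin{proof}
On $[0,t]$, the Poisson process of rate $\lambda$ has density $\lambda^{N(t)+M(t)}e^{-(\lambda-1)t}$ with respect to that of rate $1$.
\end{proof}

The system with rate $\lambda$ becomes a system with rate $1$ when all times, including the lead time, are multiplied by $\lambda$.

The next lemma shows that, for suitable determinants, the pushing in $b^s$ contributes nothing. A \emph{piecewise smooth} function has locally finitely many break points, and it and its derivative have one-sided limits there.

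\begin{lemma}\label{L:push}
Let $g_{ij}$, $1\le i,j\le m$, be piecewise smooth functions on $\mathbb R$. Suppose that, for a constant $\kappa$, we have $g_{ij}'=\kappa g_{i-1,j}$ for $i\ge2$ away from the break points. Let $D(b)=\det[g_{ij}(b_i)]$, and let $\widetilde D$ be the same determinant with $g_{1j}$ replaced by $g_{1j}-g_{1j}'$. If $b\in\W$ and $s\mapsto D(b^s)$ is continuous on $[0,s_0]$, then
\[
D(b)-e^{-s_0}D(b^{s_0})=\int_0^{s_0}e^{-s}\widetilde D(b^s)\,ds .
\]
\end{lemma}

\begin{proof}
Apart from finitely many $s$, the coordinates of $b^s$ that are moving are the first $\ell$, for some $\ell\ge1$. They all equal $b_1+s$, which is not a break point. Differentiating row $i$, for $2\le i\le\ell$, gives a multiple of row $i-1$. Hence only the first row contributes to $\frac{d}{ds}D(b^s)$, and $\frac{d}{ds}\big(e^{-s}D(b^s)\big)=-e^{-s}\widetilde D(b^s)$. Integrate.
\end{proof}

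\section{The law of the system at a finite epoch}\label{S:finite}

For integers $a$ and $k\ge0$, let $\varphi_{a,k}(y)=0$ when $y<0$, and
\[
\varphi_{a,k}(y)=\frac1{2\pi i}\oint_{|w|=2}\frac{e^{wy}}{w^a(1+w)^k}\,dw\qquad(y\ge0).
\]
On $y\ge0$ this is a polynomial plus $e^{-y}$ times a polynomial. For $n\ge0$ and $b,\mathbf t\in\W$ define
\begin{equation}\label{E:D}
D_n(b,\mathbf t)=(-1)^{(m-1)n}\,[z^n]\det\Big[\sum_{k\ge0}z^k\,\varphi_{mk+i-j-n+1,\;k}(t_j-b_i-kx)\Big]_{i,j=1}^m .
\end{equation}
Each sum has finitely many nonzero terms.

\begin{theorem}\label{T:finite}
Let $q=1$ and $\rho(0)=b\in\K$. For all $n\ge0$ the following hold.

\smallskip\noindent
a) For $\mathbf t\in\W$, we have $\P(R_{n+1}\le t_1,\dots,R_{n+m}\le t_m)=D_n(b,\mathbf t)$. In particular, for $t\ge0$,
\[
\P(N(t)\ge n)=D_n\big(b,(t+x,\dots,t+x)\big).
\]
b) For $t\ge0$ and $u\in\K$,
\[
\P\big(N(t)=n,\ \rho(t)\le u\big)=D_n(b,t+u)-D_{n+1}\big(b,\,t+(u_2,\dots,u_m,x)\big).
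\]
c) Denote the expression in b) by $Q_n(x,b,t,u)$. For $\lambda>0$,
\[
\E\big[\lambda^{M(t)};\,N(t)=n,\ \rho(t)\le u\big]=\lambda^{-n}e^{(\lambda-1)t}\,Q_n(\lambda x,\lambda b,\lambda t,\lambda u).
\]
\end{theorem}

Part c) determines the joint law of $(N(t),M(t),\rho(t))$. As an example of b), the probability of having at least $k$ units on hand at epoch $t$ is the finite sum $\sum_nQ_n(x,b,t,u)$, where $u$ has $k$ coordinates equal to $0$ and the rest equal to $x$.

\subsection{Proof of Theorem \ref{T:finite}}

The definition of $\varphi_{a,k}$ gives three facts.
\begin{enumerate}
\item[(i)] Away from $0$, we have $\varphi_{a,k}'=\varphi_{a-1,k}$, and $\varphi_{a,k}+\varphi_{a,k}'=\varphi_{a,k-1}$ if $k\ge1$.
\item[(ii)] $\varphi_{a,0}=0$ for $a\le0$, and $\varphi_{1,0}$ is the indicator of $[0,\infty)$.
\item[(iii)] If $a+k\ge2$, then $\varphi_{a,k}(0)=0$, so $\varphi_{a,k}$ is continuous on $\mathbb R$.
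\end{enumerate}
For (iii), let the radius of the contour tend to infinity.

Fix $\mathbf t$ and drop it from the notation. Extend every vector in $\W$ to a nondecreasing sequence indexed by $\mathbb Z$, through $b_{p+m}=b_p+x$. With $p=i+mk$, the $k$th term in entry $(i,j)$ of \eqref{E:D} is
\begin{equation}\label{E:term}
z^k\,\varphi_{p-n-j+1,\;k}(t_j-b_p).
\end{equation}
Let $\A_n=\{b\in\W: b_{n+j}\le t_j\text{ for }1\le j\le m\}$.

\begin{claim}\label{C:zero}
$D_n(b)=0$ if $b\notin\A_n$. Also $D_n(b)=0$ if $b_{n+j}=t_j$ for some $j\in\{1,\dots,m\}$ with $n+j>m$.
\end{claim}

\begin{proof}
Expand the determinant. A contribution to $[z^n]$ is a product of terms \eqref{E:term}, one from each column $l$. Their indices $p_1,\dots,p_m$ are distinct modulo $m$, and $\sum_{l=1}^mp_l=\sum_{l=1}^m(n+l)$. Extend them by $p_{l+m}=p_l+m$. Both $p_l-l$ and $t_l-b_{p_l}$ have period $m$ in $l$.

Fix $j\in\{1,\dots,m\}$. The $m$ integers $p_l$ with $j-m<l\le j$ are distinct, and have the same sum as $n+j-m+1,\dots,n+j$. One of them therefore satisfies $p_l\ge n+j$. Consider the factor from the column congruent to this $l$. Its argument is $t_l-b_{p_l}\le t_j-b_{n+j}$, so it vanishes if $b_{n+j}>t_j$. Its first index is $p_l-n-l+1\ge1$. If $n+j>m$, its second index is also at least $1$, and by (iii) it vanishes when $b_{n+j}=t_j$ as well.
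\end{proof}

\begin{claim}\label{C:step}
$D_n=TD_{n-1}$ on $\W$ for $n\ge1$.
\end{claim}

\begin{proof}
Observe that $b\in\A_n$ exactly when $b^+\in\A_{n-1}$, and that $b^s$ is nondecreasing in $s$. If $b\notin\A_n$, both sides vanish by Claim \ref{C:zero}. So let $b\in\A_n$, and let $s_0$ be the largest $s$ for which $b^s\in\A_n$.

Every term \eqref{E:term}, evaluated at $b^s$, is continuous on $[0,s_0]$. Indeed, if $p\le n+j$ its argument remains nonnegative, and if $p>n+j$ then (iii) applies.

Next we show that $D_n(b^{s_0})=0$. There is a $j$ with $b^{s_0}_{n+j}=t_j$ and $b^s_{n+j}>t_j$ for $s>s_0$. If $n+j>m$, apply Claim \ref{C:zero}. Otherwise coordinate $n+j$ is being pushed, so $b_1+s_0=t_j\ge t_m-x$. Then $b^{s_0}_{n+m}\ge b_1+s_0+x\ge t_m$, and Claim \ref{C:zero} applies with $j=m$.

Write $g^{(n)}_{ij}(b_i)$ for the entries in \eqref{E:D}. By (i) they satisfy the hypothesis of Lemma \ref{L:push} with $\kappa=-1$. In the first row, the term with $k=0$ vanishes by (ii). Hence, away from break points, (i) gives
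\[
\big(g^{(n)}_{1j}-(g^{(n)}_{1j})'\big)(y)=z\,g^{(n-1)}_{mj}(y+x).
\]
Also $g^{(n)}_{ij}=g^{(n-1)}_{i-1,j}$ for $i\ge2$. Moving the first row to the bottom produces the sign $(-1)^{m-1}$. Apply Lemma \ref{L:push} for each $z$ and take the coefficient of $z^n$. This gives
\[
D_n(b)=\int_0^{s_0}e^{-s}D_{n-1}\big((b^s)^+\big)\,ds .
\]
By Claim \ref{C:zero} the integrand is zero for $s>s_0$.
\end{proof}

For $n=0$ only the terms with $k=0$ matter. By (ii) the matrix is triangular, and $D_0(b)$ is the indicator of $b\le\mathbf t$. Claim \ref{C:step} now gives $D_n(b)=\P(X_n\le\mathbf t)$. For $n\ge1$, the inequality $R_{n+m}\le t_m$ implies $S_n\le t_m-x\le t_1$. So $\{X_n\le\mathbf t\}$ is the event in a), and this is also clear for $n=0$. Finally, $N(t)\ge n$ exactly when $R_{n+m}\le t+x$, and $R_n$ is nondecreasing. This proves a).

On $\{N(t)=n\}$ we have $\rho_j(t)=\max(R_{n+j}-t,0)$. The event $\{R_{n+j}\le t+u_j,\ 1\le j\le m\}$ implies $N(t)\ge n$. Its intersection with $\{N(t)\ge n+1\}$ is
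\[
\{R_{n+j}\le t+u_j\text{ for }2\le j\le m,\ \ R_{n+m+1}\le t+x\},
\]
because $S_{n+1}\le t$ implies $R_{n+1}\le t$. Subtraction gives b), and Lemma \ref{L:rate} gives c). \qed

\section{The long run generating function}\label{S:gf}

The long run behavior is governed by the roots of
\begin{equation}\label{E:bethe}
F(\theta):=\theta^m(1-\theta)e^{-x\theta}=z .
\end{equation}
The nonzero critical points of $F$ solve $x\theta^2-(m+1+x)\theta+m=0$. They are a nondegenerate local maximum $\theta_*\in(0,1)$ and a nondegenerate local minimum in $(1,\infty)$. Put $z_*=F(\theta_*)$. For $0<z<z_*$, equation \eqref{E:bethe} has exactly two positive roots, and they satisfy $\theta_-<\theta_*<\theta_+<1$.

The \emph{root path} is the following family of unordered $m$-tuples $(\theta_1,\dots,\theta_m)$.
\begin{enumerate}
\item[(I)] For $-\infty<z\le z_*$, take the $m$ roots that vanish at $z=0$, followed continuously in $z$.
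\item[(II)] For $z$ decreasing from $z_*$ towards $0$, take the tuple in (I) with $\theta_-$ replaced by $\theta_+$.
\end{enumerate}
On the root path define $\Theta$ and $\nu$ by
\begin{equation}\label{E:param}
\Theta=\theta_1+\dots+\theta_m,\qquad e^{\nu}=\frac{(-1)^{m-1}z}{\theta_1\cdots\theta_m},
\end{equation}
with $\nu=0$ at $z=0$. Also put
\[
A_k=[\theta^{km}]\frac{e^{kx\theta}}{(1-\theta)^k},\qquad B_k=[\theta^{km-1}]\frac{e^{kx\theta}}{(1-\theta)^k}.
\]

\begin{theorem}\label{T:gf}
Let $q=1$, and let the initial pipeline be arbitrary.

\smallskip\noindent
a) For every real $\nu$, the limit $\Psi(\nu;x)=\lim_{t\to\infty}t^{-1}\log\E e^{\nu N(t)}$ exists. Its whole graph is traced by $(\nu,-\Theta)$ along the root path. On the part of (I) where $|z|<z_*$,
\begin{equation}\label{E:series}
\nu=-\sum_{k\ge1}A_k\frac{z^k}{k},\qquad \Psi=-\sum_{k\ge1}B_k\frac{z^k}{k}.
\end{equation}
b) For all real $\nu$ and $\eta$,
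\[
\Lambda(\nu,\eta):=\lim_{t\to\infty}\frac1t\log\E e^{\nu N(t)+\eta M(t)}=e^\eta-1+e^\eta\,\Psi(\nu-\eta;e^\eta x).
\]
The function $\Lambda$ is real analytic on $\mathbb R^2$. The pair $(N(t),M(t))/t$ satisfies the large deviation principle with speed $t$, and the rate function is the Legendre transform of $\Lambda$.
\end{theorem}

\subsection{The root path}

\begin{lemma}\label{L:path}
The root path is a well defined continuous path of tuples invariant under complex conjugation. For $z\neq0$ the members of a tuple are distinct. The quantities $\nu$ and $\Theta$ are real and continuous. The pair $(\nu,\Theta)$ tends to $(\infty,-\infty)$ at one end of the path and to $(-\infty,1)$ at the other. On (I) with $|z|<z_*$, the series \eqref{E:series} equal $\nu$ and $-\Theta$.
\end{lemma}

\begin{proof}
The Laurent series of $1/F$ at $0$ has nonnegative coefficients, so $|F|\ge z_*$ on the circle $|\theta|=\theta_*$. By Rouch\'e's theorem, for $0<|z|<z_*$ there are exactly $m$ roots inside this circle. They are simple, since no nonzero critical point lies inside. Write
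\[
1-\frac{z}{F(\theta)}=U(\theta)\prod_{j=1}^m\Big(1-\frac{\theta_j}{\theta}\Big).
\]
Here $U$ is analytic and has no zeros on the closed disc, and $U(0)=(-1)^{m-1}z/\prod_j\theta_j$. Take logarithms on the circle and compare the Laurent coefficients of $\theta^0$ and $\theta^{-1}$. The corresponding coefficients of $F^{-k}$ are $A_k$ and $B_k$. This gives the two series, and with them continuity at $z=0$.

As $z\uparrow z_*$, the double root $\theta_*$ is the limit of $\theta_-$ and $\theta_+$. The other $m-1$ roots in the disc converge to simple roots. So (I) and (II) join continuously. At the end of (II) we have $\theta_+\to1$, and the other members tend to $0$. Hence $\Theta\to1$. Also $e^\nu\to0$, because its value on (II) is $\theta_-/\theta_+$ times its value on (I).

Now let $z$ decrease from $0$. There are no roots in $[0,1]$, so each member starts out negative or nonreal. A negative root is simple and remains negative. A nonreal root is simple, and could reach the real axis only at a multiple root, which would have to be the local minimum of $F$. This is impossible, because for $z$ slightly above the minimum value both nearby roots are real.

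Along a nonreal root, $m\arg\theta+\arg(1-\theta)-x\operatorname{Im}\theta$ is continuous and lies in $\pi\mathbb Z$, so it is constant. Thus all members stay in a fixed horizontal strip. In this strip $|F|\to0$ as $\operatorname{Re}\theta\to\infty$, and $|F|\to\infty$ as $\operatorname{Re}\theta\to-\infty$. The members therefore stay bounded while $z$ stays in a compact subset of $(-\infty,0)$, and can be continued to all $z<0$. As $z\to-\infty$, each has $\operatorname{Re}\theta_j\to-\infty$, and so $|z|/|\theta_j|^m\to\infty$. Hence $\Theta\to-\infty$, and the quotient in \eqref{E:param} tends to infinity in modulus.

That quotient is real, continuous and nonzero along the path, and equals $1$ at $z=0$. So it is positive and $\nu$ is real.
\end{proof}

\subsection{Proof of Theorem \ref{T:gf}}

For a tuple on the root path define
\[
f(b)=\frac{\det\big[\theta_j^{\,m-i}e^{\theta_jb_i}\big]_{i,j=1}^m}{\det\big[\theta_j^{\,m-i}\big]_{i,j=1}^m}.
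\]
The numerator is alternating in the $\theta_j$, so the quotient extends to an entire symmetric function of them. It is real on the root path. Moreover $f(0)=1$, and $f(b+y)=e^{\Theta y}f(b)$ for scalar $y$. When all $\theta_j=0$ we have $f\equiv1$. To see this, note that the Taylor coefficients of orders $m-1,\dots,0$ of the functions $\theta^{m-i}e^{\theta b_i}$ form a triangular matrix with unit diagonal.

\begin{lemma}\label{L:pos}
At every point of the root path, $\Theta<1$, $f>0$ on $\W$, and $e^\nu Tf=f$.
\end{lemma}

\begin{proof}
All three statements hold at $z=0$. Suppose $z\ne0$ and $\Theta<1$. Lemma \ref{L:push} applies to the numerator of $f$ with $\kappa=1$. By \eqref{E:bethe}, the modified first row has entries
\[
(1-\theta_j)\theta_j^{m-1}e^{\theta_jb_1}=z\,\theta_j^{-1}e^{\theta_j(b_1+x)}.
\]
Take the factor $z$ out of this row, take $\theta_j^{-1}$ out of column $j$, and move the row to the bottom. This shows that $\widetilde f(b)=e^\nu f(b^+)$. For $s>x$ we have $e^{-s}f(b^s)=e^{-s+\Theta(b_1+s)}$, which tends to $0$. Letting $s_0\to\infty$ gives $f=e^\nu Tf$.

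Consider the part of the path on which $\Theta<1$ and $f>0$. It contains the point $z=0$. It is open, because $\W$ is compact modulo translations. It remains to show that it is closed.

At a limit point $f\ge0$, and Fatou's lemma gives $f\ge e^\nu Tf$. Hence $f\ge e^{m\nu}T^mf$. Since $f(0)=1$, the function $f$ is positive on all vectors whose coordinates are close enough together. From any starting point, $X_m$ is such a vector when $E_1>x$ and $E_2,\dots,E_m$ are small. Therefore $f>0$ on $\W$. Finally,
\[
e^{-\nu}\ge(Tf)(0)=f(0,\dots,0,x)\int_0^\infty e^{(\Theta-1)s}\,ds,
\]
which forces $\Theta<1$.
\end{proof}

By Lemma \ref{L:pos}, $e^{\nu n}f(X_n)$ is a martingale. The index $N(t)+1=\min\{n:S_n>t\}$ is a stopping time, and it is bounded by \eqref{E:bound}. Given the demand in $[0,t]$, the vector $X_{N(t)+1}$ is distributed as one step of the chain from $t+\rho(t)$. Optional stopping gives $f(\rho(0))=\E[e^{\nu N(t)}f(t+\rho(t))]$, that is,
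\begin{equation}\label{E:mart}
\E\big[e^{\nu N(t)}f(\rho(t))\big]=e^{-\Theta t}f(\rho(0)).
\end{equation}
On the compact set $\K$, the function $f$ lies between two positive constants. So $\Psi(\nu;x)=-\Theta$. Together with Lemma \ref{L:path} this proves a). The formula in b) follows from Lemma \ref{L:rate} with $\lambda=e^\eta$.

To prove analyticity, consider the following operators on the continuous translation invariant functions on $\W$:
\[
(T_{\Theta,\lambda}h)(b)=\int_0^\infty\lambda e^{-\lambda s}\,e^{\Theta(b'_1-b_1)}h(b')\,ds,\qquad b'=(b^s)^+ .
\]
Since $s\le b_1'-b_1\le s+x$, they are bounded and depend analytically on $(\Theta,\lambda)$ for $\operatorname{Re}(\lambda-\Theta)>0$. Let $\lambda>0$ and $\Theta<\lambda$ be real. After a change of time scale, Lemmas \ref{L:path} and \ref{L:pos} supply a strictly positive eigenfunction. Its eigenvalue is $e^{-\nu}$, where $\lambda\Psi(\nu;\lambda x)=-\Theta$.

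Conjugating by this eigenfunction and dividing by the eigenvalue gives a Markov operator. By considering $s>x$, we see that it sends every state to a translate of $(0,\dots,0,x)$ with probability bounded below. This is Doeblin's condition. Hence $e^{-\nu}$ is algebraically simple, and the rest of the spectrum lies in a strictly smaller disc. Such an eigenvalue depends analytically on the operator (Kato, 1976, Chapter VII), so $\nu$ is analytic in $(\Theta,\lambda)$.

By \eqref{E:bound}, $\lambda\Psi(\cdot\,;\lambda x)$ is Lipschitz, so $\partial\nu/\partial\Theta\neq0$. The implicit function theorem shows that $\lambda\Psi(\nu;\lambda x)$ is analytic in $(\nu,\lambda)$, and hence that $\Lambda$ is analytic. Since $\Lambda$ is finite and differentiable everywhere, the G\"artner--Ellis theorem gives the large deviation principle (Dembo and Zeitouni, 1998, Theorem 2.3.6). \qed

\section{The variance of sales and lost sales}\label{S:var}

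The first terms of \eqref{E:series} give $\Psi'(0)=B_1/A_1=Z_{m-1}(x)/Z_m(x)=1-\gamma$, which is Erlang's formula. The second terms give the variance. Let $L^{(2)}$ be the value of $L$ for the system with parameters $2m$ and $2x$, and define
\begin{equation}\label{E:var}
\sigma^2=\frac{Z_{2m}(2x)}{Z_m(x)^2}\Big(1-\gamma\big(1+L^{(2)}\big)\Big),\qquad c=1-\gamma(1+L).
\end{equation}

\begin{theorem}\label{T:var}
Let $q=1$, and let the initial pipeline be arbitrary. As $t\to\infty$, the vector $t^{-1/2}\big(N(t)-(1-\gamma)t,\ M(t)-\gamma t\big)$ converges in distribution, and with all moments, to the centered normal law with covariance matrix
\[
\begin{pmatrix}\sigma^2&c-\sigma^2\\ c-\sigma^2&1-2c+\sigma^2\end{pmatrix}.
\]
\end{theorem}

It follows that the observed fraction of sales lost, $M(t)/(N(t)+M(t))$, is asymptotically normal with mean $\gamma$ and variance $\big((1-\gamma)^2-2(1-\gamma)c+\sigma^2\big)/t$.

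We next let the system grow, after taking the limit in $t$. Let $\Phi$ be the standard normal distribution function, and let $H=\Phi'/\Phi$. The function $G$ of Derrida and Lebowitz (1998) is defined near $0$ by
\[
\xi=-\sum_{k\ge1}\frac{\zeta^k}{k^{3/2}},\qquad G(\xi)=-\sum_{k\ge1}\frac{\zeta^k}{k^{5/2}} .
\]

\begin{theorem}\label{T:large}
Let $q=1$ and $m\to\infty$.

\smallskip\noindent
a) If $(m-x)/\sqrt x\to\beta\in\mathbb R$, then
\[
\sigma^2\to\frac{\Phi(\sqrt2\beta)}{\Phi(\beta)^2}\Big(1-H(\beta)\big(2\beta+\sqrt2H(\sqrt2\beta)\big)\Big),\qquad c\to1-H(\beta)\big(\beta+H(\beta)\big).
\]
b) If $(x-m)/\sqrt m\to\infty$, then
\[
\frac{\sqrt{2\pi}\,(x-m)^3}{\sqrt m}\left[\Psi\Big(\frac{\xi}{\sqrt{2\pi m}};x\Big)-\frac{\theta_*\,\xi}{\sqrt{2\pi m}}\right]\longrightarrow G(\xi),
\]
with all derivatives, uniformly for $\xi$ in a fixed neighborhood of $0$. In particular,
\[
\sigma^2\sim\frac{\sqrt\pi}{2}\,\frac{m^{3/2}}{(x-m)^3}.
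\]
\end{theorem}

For example, let $x$ be a fixed multiple of $m$ greater than $m$. In the long run the system sells about $m$ units per lead time, yet the variance of cumulative sales grows by only order $m^{-1/2}$ per lead time.

\subsection{Proof of Theorem \ref{T:var}}

By \eqref{E:series},
\[
\nu=-A_1z+O(z^2),\qquad \Psi-(1-\gamma)\nu=\tfrac12\big((1-\gamma)A_2-B_2\big)z^2+O(z^3).
\]
Here $A_1=Z_m(x)$ and $A_2-B_2=Z_{2m}(2x)$, while
\[
A_2=\sum_{j=0}^{2m}(2m+1-j)\frac{(2x)^j}{j!}=Z_{2m}(2x)\big(1+L^{(2)}\big).
\]
Hence $\Psi''(0)=\sigma^2$. Differentiating Erlang's formula gives $x\,d\gamma/dx=\gamma L$, so $\frac{d}{dx}\big(x(1-\gamma)\big)=c$. By Theorem \ref{T:gf}(b), up to terms of third order,
\[
\Lambda(\nu,\eta)=(1-\gamma)\nu+\gamma\eta+\tfrac12\eta^2+c\,\eta(\nu-\eta)+\tfrac12\sigma^2(\nu-\eta)^2 .
\]
The Hessian is the stated matrix.

Apply Lemma \ref{L:rate}, and then \eqref{E:mart} with lead time $e^\eta x$ and with $\nu-\eta$ in place of $\nu$. As $(\nu,\eta)\to0$ we may take $z\to0$, because $A_1\ne0$. Then $f\to1$ uniformly on bounded sets. Thus
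\[
\E e^{\nu N(t)+\eta M(t)}=(1+o(1))\,e^{t\Lambda(\nu,\eta)}\qquad\text{as }(\nu,\eta)\to0,
\]
uniformly in $t$. Take $(\nu,\eta)$ to be $t^{-1/2}$ times any fixed vector. The moment generating function of the normalized pair then converges everywhere to that of the normal law, which proves both assertions. \qed

\subsection{Proof of Theorem \ref{T:large}}

In a), the central and local limit theorems for the Poisson law give $e^{-x}Z_m(x)\to\Phi(\beta)$ and $\sqrt x\,\gamma\to H(\beta)$. Hence $L/\sqrt x\to\beta+H(\beta)$. The same statements hold for the system $(2m,2x)$, with $\sqrt2\beta$ in place of $\beta$. Substitute them in \eqref{E:var}.

For b), put $\delta=1-\theta_*$ and $\mu=\theta_*/\delta$. The equation $F'(\theta_*)=0$ reads $x\theta_*+\mu=m$. So $x\theta_*\le m$ and $x\delta=x-m+\mu$, and therefore $\mu\le m/(x-m)=o(\sqrt m)$. It follows that
\begin{equation}\label{E:saddle}
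x\theta_*=m-o(\sqrt m),\qquad x\delta\sim x-m,\qquad x\delta^2\ge(x-m)^2/x\to\infty .
\end{equation}

The quantities $B_k$ and $\theta_*A_k$ nearly cancel, and we first find their difference exactly. We have
\[
-\frac{\theta F'(\theta)}{F(\theta)}=x\theta+\frac{\theta}{1-\theta}-m=\frac{\theta-\theta_*}{v(\theta)},\qquad v(\theta)=\frac{\delta(1-\theta)}{1+x\delta(1-\theta)} .
\]
Integration by parts on the circle $|\theta|=\theta_*$ gives
\begin{equation}\label{E:parts}
B_k-\theta_*A_k=\oint(\theta-\theta_*)F^{-k}\frac{d\theta}{2\pi i\theta}
=\frac1k\oint v\,(F^{-k})'\,\frac{d\theta}{2\pi i}
=\frac1k\oint w\,F^{-k}\frac{d\theta}{2\pi i\theta},
\end{equation}
where $w(\theta)=-\theta v'(\theta)=\delta\theta/(1+x\delta(1-\theta))^2$. By \eqref{E:saddle}, $w(\theta_*)\sim m/(x-m)^3$.

Let $Y_k$ be the sum of a Poisson variable of mean $kx\theta_*$ and $k$ geometric variables on $\{0,1,\dots\}$ with ratio $\theta_*$, all independent. Each geometric variable has mean $\mu$. The probability generating function of $Y_k$ is $\big(z_*y^m/F(\theta_*y)\big)^k$. Let $V$ be an independent variable with generating function $w(\theta_*y)/w(\theta_*)$. It is $1$ plus two independent geometric variables with ratio $x\delta\theta_*/(1+x\delta)<\theta_*$, so $\E V\le1+2\mu$. With $\zeta=z/z_*$, equations \eqref{E:series} and \eqref{E:parts} become
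\begin{equation}\label{E:prob}
\nu=-\sum_{k\ge1}\frac{\zeta^k}{k}\P(Y_k=km),\qquad
\frac{\Psi-\theta_*\nu}{w(\theta_*)}=-\sum_{k\ge1}\frac{\zeta^k}{k^2}\P(Y_k+V=km).
\end{equation}

Condition on all the summands other than the Poisson one. For fixed $k$ their total is $o(\sqrt m)$ in probability, and the Poisson mean is $km-o(\sqrt m)$. For large $m$, every point probability of the Poisson variable is at most $C/\sqrt{km}$, with $C$ an absolute constant. Stirling's formula and bounded convergence show that both probabilities in \eqref{E:prob} are asymptotic to $(2\pi km)^{-1/2}$. They are also at most $C/\sqrt{km}$ for all $k$.

Hence the two series in \eqref{E:prob}, multiplied by $\sqrt{2\pi m}$, converge locally uniformly on the complex disc $|\zeta|<1$ to the two series that define $G$. The first limit has nonzero derivative at $0$. So the inverse functions converge uniformly on a fixed complex disc about $0$, and so do the compositions and their derivatives. This proves the first assertion. Since $G''(0)=2^{-3/2}$, we obtain $\sigma^2\sim2^{-3/2}\sqrt{2\pi m}\,w(\theta_*)$, which is the second. \qed

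\section{Bounds for the $(r,q)$ system}\label{S:rq}

The exact law for $q=1$ gives finite horizon guarantees for every order quantity. The comparison needed is a standard sample path argument, of the kind used by Johnston (2013, Lemma 1) and Hu (2026). Let $M_{r,q}(t)$ count the lost sales of the $(r,q)$ system, and $M_m(t)$ those of the base stock system with level $m$.

\begin{theorem}\label{T:rq}
Let $r\ge0$ and $q\ge1$. Suppose the systems see the same demand, and each starts with its largest inventory position entirely on hand. Then for all $t\ge0$,
\[
M_{r+q}(t)\le M_{r,q}(t)\le M_{r+1}(t).
\]
Consequently, the probability that the $(r,q)$ system loses more than a given fraction of the demand in $[0,t]$ lies between the corresponding probabilities for $m=r+q$ and $m=r+1$. These are determined by Theorem \ref{T:finite}.
\end{theorem}

\begin{proof}
In this proof put $S_j=-x$ for $j\le0$. In each system $S_n$ is the first demand epoch after $\max(S_{n-1},S_{\iota(n)}+x)$, for a suitable index $\iota(n)$. For base stock level $m$ it is $\iota(n)=n-m$. For the $(r,q)$ system it is $q\lceil(n-r-q)/q\rceil$ when $n>r+q$, and we may take it to be $n-r-q$ otherwise. In both cases $n-r-q\le\iota(n)\le n-r-1$. By induction on $n$, the $n$th sale of the $(r,q)$ system lies between those of the two base stock systems. The total demand is the same in all three.
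\end{proof}

\noindent\emph{Remark.} We have not used the upper bound in Theorem 3 of Johnston (2013). Its proof rests on Lemma 2 of that paper, which fails as stated. Take $r=q$, one unit on hand, and one order due after a time $d$. Deliver that order at once in the second copy of the lead time reducing system, and let a single demand occur after a time $\varepsilon<d/2$. The second copy holds $q$ more units than the first for a time $\varepsilon$, and later $q$ fewer for a time $d-\varepsilon$. Its average inventory is thus lower, contrary to the lemma. This does not disprove the bound. When $q$ divides $r+1$, the bound follows from Theorem \ref{T:rq}.

\section{Numerical Results}\label{S:num}

As a check on Theorem \ref{T:finite}, take $m=2$ with both units on hand, $n=3$, and $y=t-x\ge0$. Formula \eqref{E:D} reduces to
\[
\P(N(t)\ge3)=1-(1+y)e^{-y}-\tfrac12y^2e^{-t}.
\]
This is the distribution function of $S_3=E_1+\max(E_2,x)+E_3$, as it should be.

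Table \ref{TAB} evaluates \eqref{E:var}. Here $\sigma_M^2=1-2c+\sigma^2$ is the asymptotic variance of lost sales per unit of expected demand.

\begin{table}[h]
\centering
\caption{Fraction of sales lost, and variance rates of sales and of lost sales}\label{TAB}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{$x=m$}&\multicolumn{3}{c|}{$x=2m$}\\
$m$&$\gamma$&$\sigma^2$&$\sigma_M^2$&$\gamma$&$\sigma^2$&$\sigma_M^2$\\
\hline
1&0.5000&0.1250&0.6250&0.6667&0.0370&0.8148\\
2&0.4000&0.1413&0.5813&0.6154&0.0302&0.8290\\
4&0.3107&0.1556&0.5491&0.5746&0.0217&0.8571\\
$\infty$&0&0.1994&0.4726&0.5&0&1\\
\hline
\end{tabular}
\end{table}

For $x=m$ the limit of $\sigma^2$ is $2-4\sqrt2/\pi$. With exponential lead times the corresponding limit is $1-4(1-\log2)/\pi\approx0.609$, the zero-buffer case of the formula of Daley et al.\ (2015). The two systems lose the same fraction of sales, but the variance of their sales differs by a factor of about three.

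\section{Conclusions}

With Poisson demand, constant lead time and $q=1$, the lost sales system can be solved exactly over any horizon and from any pipeline. Erlang's formula is the first order term of the series \eqref{E:series}, and the variance \eqref{E:var} is the second. In large overloaded systems, the long run fluctuations of sales are described by the same scaling function as the current of an exclusion process on a ring.

We have not solved the case $q>1$. Lemma \ref{L:push} relies on the selling time between consecutive orders being exponential. For $q>1$ that time has an Erlang distribution, and the argument does not apply. An exact treatment with arbitrarily many outstanding orders remains open.

\end{document}
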